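# A SHORT CONVERGENCE PROOF FOR AN INTERIOR POINT NEWTON-LIKE METHOD FOR NONNEGATIVE LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorem of Bellavia, Macconi and Morini for their interior point method for nonnegative least squares problems with a matrix of full column rank. From any positive starting point the iterates converge to the solution, degenerate or not. Under the original condition on the forcing terms, the q-order is $s$, where $s\in(1,2]$ is a parameter of the method. The proof uses the fact that projection onto the orthant is uniformly Lipschitz in the norms defined by the Newton matrices.

**Key words.** nonnegative least squares, degeneracy, affine scaling, inexact Newton methods, global convergence, convergence rate.

## 1. Introduction.

Fitting a linear model whose unknowns cannot be negative, as in image restoration, leads to the Nonnegative Least Squares (NNLS) problem

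$$\min_{x\ge 0}\; q(x)=\tfrac12\|Ax-b\|^2, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Throughout, $A$ has full column rank. Writing $g(x)=A^T(Ax-b)$ and $g^*=g(x^*)$, the unique solution $x^*$ is characterized by

$$x^*\ge0,\qquad g^*\ge0,\qquad x_i^*g_i^*=0,\quad i=1,\dots,n. \tag{1.2}$$

It is called degenerate if $x_i^*=g_i^*=0$ for some $i$.

The affine scaling Newton method of Coleman and Li [4] is quadratically convergent near nondegenerate solutions. Heinkenschloss, Ulbrich and Ulbrich [6] obtained fast local convergence in the degenerate case by modifying the Newton matrix and projecting the step. Kanzow and Klug [7] gave a short local analysis for methods built on different scaling matrices.

For (1.1), Bellavia, Macconi and Morini [2] combined a method from [6] with a Cauchy step. Their main result, Theorem 3.1 of [2], states that the combined method converges globally and retains the local order. (Numbering refers to the preprint version of [2].) Regularized and reduced Newton methods for such problems were later studied in [1] and [8].

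The only proof of that theorem known to us is the original one. It takes from [6] both the local rate and a uniform bound on the inverse of the scaled Newton matrix. A second inverse bound is obtained by a two-case argument. The main task is then to show that the projected Newton step is eventually accepted. This is done by sorting the components changed by the projection into classes and estimating the effect of each class on the quadratic model.

The purpose of this note is to prove the same theorem, for the same algorithm, from (1.2) alone. The simplification comes from two observations.

- The Newton matrix is the sum of a fixed positive definite matrix and a nonnegative diagonal matrix. Its norm is therefore uniformly equivalent to a diagonally weighted norm, in which the projection is nonexpansive. There is no need to know which components the projection changes. The same splitting gives each inverse bound in a line.
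- The step $x^*-x$ is feasible and almost solves the Newton equation. A scalar identity for its residual yields both the acceptance of the projected step and the rate.

Several ingredients are not new. The compatibility of the projection with diagonal scalings is classical, see e.g. [3]. The global argument is the usual Cauchy decrease argument, as in [2, 4]. The local rate, and the use of the exponent $s$ to control degenerate components, are due to [6], where general objective functions are treated. The contribution here is the short route to acceptance, together with direct proofs of everything needed from [6].

Section 2 describes the method and proves global convergence. Section 3 establishes the rate.

## 2. The method and its global convergence.

The method in this section is that of [2]. We write $\|\cdot\|$ for the 2-norm, $\preceq$ for the semidefinite order, and $P(y)=\max\{0,y\}$ for the componentwise projection onto the orthant. The subscript $i$ denotes a component, and the subscript $k$ denotes evaluation at the iterate $x_k$. Arguments and iteration indices are dropped when a single point is considered. We set $H=A^TA$ and fix constants $0<\lambda\le1\le L$ such that

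$$\lambda I\preceq H\preceq LI .$$

### 2.1. The affine scaling Newton step.

Fix $s\in(1,2]$. For $x>0$, let $D$ and $E$ be the diagonal matrices with entries

$$d_i=\begin{cases}x_i&\text{if } g_i\ge0,\\ 1&\text{otherwise,}\end{cases}\qquad
e_i=\begin{cases}g_i&\text{if } g_i>0\text{ and }(g_i<x_i^s\text{ or }x_i<g_i^s),\\ 0&\text{otherwise.}\end{cases} \tag{2.1}$$

The sign condition in $e_i$ makes explicit the convention of [2] that $E$ is nonnegative. Let $W=(D+E)^{-1}$ and

$$\Gamma=D^{-1}E,\qquad M=H+\Gamma,\qquad S=(WD)^{1/2}=(I+\Gamma)^{-1/2}.$$

Each diagonal entry $\gamma_i$ of $\Gamma$ is either $0$ or $g_i/x_i>0$. Hence $M\succeq\lambda I$ and $\|S\|\le1$. We write $\|y\|_M=(y^TMy)^{1/2}$.

The Newton step is $p^N=-M^{-1}g$. Given a forcing term $\eta\in[0,1)$ in the sense of [5], an inexact Newton step is any vector $p$ satisfying

$$\|S(Mp+g)\|\le\eta\,\|WDg\|=\eta\,\|S^2g\|. \tag{2.2}$$

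This is the residual test (2.25)–(2.26) of [2], written in terms of $p$. For a fixed $\sigma\in(0,1)$, the step is projected and shortened:

$$u=P(x+p)-x,\qquad \alpha=\max\{\sigma,\,1-\|u\|\},\qquad \hat p=\alpha u. \tag{2.3}$$

Note that $x+\hat p>0$, because $x+u\ge 0$ and either $\alpha<1$ or $u=0$.

The following lemma collects the linear algebra we need. Its constant does not depend on $x$, although $\Gamma$ may be unbounded near $x^*$.

**LEMMA 2.1.** *Let $C=1+L/\lambda$. For all $x>0$ and $y,w\in\mathbb R^n$,*

$$\|S^2M\|\le C,\qquad \|y\|\le C\,\|S^2My\|, \tag{2.4}$$

$$\|y\|_M\le C\,\|SMy\|, \tag{2.5}$$

$$\|P(y)-P(w)\|_M\le C\,\|y-w\|_M. \tag{2.6}$$

*Proof.* Since $S^{-2}=M+(I-H)$, we have

$$S^2M=I-S^2(I-H),\qquad (S^2M)^{-1}=I+M^{-1}(I-H).$$

Then (2.4) follows from $\|I-H\|\le L$, $\|S\|\le1$ and $\|M^{-1}\|\le1/\lambda$.

Next, $\lambda(I+\Gamma)\preceq H+\Gamma\preceq L(I+\Gamma)$, that is,

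$$\sqrt\lambda\,\|S^{-1}y\|\le\|y\|_M\le\sqrt L\,\|S^{-1}y\|.$$

Thus $\|y\|_M^2=(SMy)^TS^{-1}y\le\lambda^{-1/2}\|SMy\|\,\|y\|_M$, which gives (2.5). Finally, $P$ is nonexpansive in each component and $S$ is diagonal, so

$$\|P(y)-P(w)\|_M\le\sqrt L\,\|S^{-1}(y-w)\|\le\sqrt{L/\lambda}\;\|y-w\|_M. \qquad\square$$

### 2.2. The globalization strategy.

Let $x>0$ with $g\ne0$. Steps are judged by the convex quadratic model

$$\psi(y)=g^Ty+\tfrac12\|y\|_M^2=\tfrac12\|y-p^N\|_M^2-\tfrac12\|p^N\|_M^2. \tag{2.7}$$

Since $\Gamma\succeq0$, we have $q(x+y)\le q(x)+\psi(y)$.

Fix $\theta\in(0,1)$. The Cauchy step is $p^C=-\tau Dg$, where

$$\tau=\begin{cases}\bar\tau&\text{if } x-\bar\tau Dg>0,\\ \theta/\max_i g_i&\text{otherwise,}\end{cases}\qquad \bar\tau=\frac{g^TDg}{\|Dg\|_M^2}.$$

In the second case, $1/\max_i g_i=\min\{x_i/(Dg)_i:(Dg)_i>0\}$ is the steplength to the boundary, and it does not exceed $\bar\tau$. In both cases, therefore, $x+p^C>0$, $0<\tau\le\bar\tau$, and

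$$\psi(p^C)=-\tau\Big(1-\frac{\tau}{2\bar\tau}\Big)g^TDg\le-\frac\tau2\,g^TDg<0. \tag{2.8}$$

For a fixed $\beta\in(0,1)$, the iterates are required to satisfy

$$\psi_k(x_{k+1}-x_k)\le\beta\,\psi_k(p_k^C). \tag{2.9}$$

**THEOREM 2.1.** *Every sequence of positive vectors $x_k$ with $g_k\neq0$ that satisfies (2.9) for all $k$ converges to $x^*$.*

*Proof.* By (2.8) and (2.9),

$$q(x_k)-q(x_{k+1})\ge\tfrac12\beta\,\tau_k\,g_k^TD_kg_k>0. \tag{2.10}$$

The level sets of $q$ are bounded, so $\{x_k\}$ is bounded. Let $K$ be an upper bound for all $\|D_k\|$ and $\|g_k\|$. At each iterate,

$$\|Dg\|_M^2=\|ADg\|^2+g^TEDg\le(L+1)K\,g^TDg,$$

and hence $\tau_k\ge\theta/((L+1)K)$. As $q\ge0$, summing (2.10) gives $g_k^TD_kg_k\to0$.

Let $\bar x\ge0$ be a limit point and $\bar g=g(\bar x)$. Along a subsequence converging to $\bar x$, the term $d_ig_i^2$ of $g^TDg$ tends to $\bar g_i^2$ if $\bar g_i<0$, and to $\bar x_i\bar g_i^2$ if $\bar g_i>0$. Since each term tends to zero, $\bar x$ satisfies (1.2). Thus $x^*$ is the only limit point. □

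### 2.3. The algorithm.

The complete iteration reads as follows.

**ALGORITHM.** Given $x_0>0$, $s\in(1,2]$ and $\beta,\theta,\sigma\in(0,1)$, for $k=0,1,\dots$:

1. If $g_k=0$, stop.
2. Choose $\eta_k\in[0,1)$ and find $p_k$ satisfying (2.2).
3. Form $\hat p_k$ and $p_k^C$, and let $\pi(t)=\psi_k\big((1-t)\hat p_k+tp_k^C\big)-\beta\psi_k(p_k^C)$.
4. If $\pi(0)\le0$, set $t_k=0$. Otherwise let $t_k$ be the smaller root of $\pi$.
5. Set $x_{k+1}=x_k+(1-t_k)\hat p_k+t_kp_k^C$.

The function $\pi$ is a convex quadratic, and $\pi(1)<0$ by (2.8). Hence $t_k$ is well defined and lies in $[0,1)$, the new iterate is positive, and (2.9) holds.

By (1.2), a positive vector equals $x^*$ exactly when its gradient vanishes. So either the algorithm stops at $x^*$, or it generates an infinite sequence with $x_k\ne x^*$ to which Theorem 2.1 applies.

## 3. Local convergence rate.

We compare the computed step with the step that leads exactly to the solution. For $x>0$, set

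$$z=x^*-x,\qquad \delta=\|z\|,\qquad v=Mz+g,$$

so that $v$ is the residual of $z$ in the Newton equation. The constants implied by $O(\cdot)$ depend only on $A$, $b$, $s$ and, where it appears, $\Lambda$. The next lemma is the only place where degeneracy plays a role.

**LEMMA 3.1.** *For $x>0$ sufficiently close to $x^*$,*

$$\|S^2v\|=O(\delta^s),\qquad \|Sv\|=O(\delta^{(1+s)/2}),\qquad \|S^2g\|=O(\delta). \tag{3.1}$$

*Proof.* Let $h=g-g^*=-Hz$. Then $\|h\|\le L\delta$ and $v=g^*+\Gamma z$. Fix an index $i$.

Suppose that $\gamma_i=0$. If $g_i^*$ were positive, then $x_i^*=0$, so near $x^*$ we would have $g_i>0$ and $x_i<g_i^s$, forcing $\gamma_i>0$. Hence $g_i^*=0$ and $v_i=0$.

Suppose that $\gamma_i=g_i/x_i>0$. From $x_i^*g_i^*=0$ we get $x_iv_i=x_ig_i^*+g_iz_i=z_ih_i$, and so

$$v_i=\frac{z_ih_i}{x_i},\qquad (S^2v)_i=\frac{z_ih_i}{x_i+g_i}. \tag{3.2}$$

Near $x^*$ we have $|z_i|\le x_i$, with equality if $x_i^*=0$. Therefore $|v_i|\le|h_i|$. If $x_i^*+g_i^*>0$, the last denominator in (3.2) is bounded away from zero near $x^*$, and $(S^2v)_i=O(\delta^2)$. Otherwise $z_i=-x_i$ and $h_i=g_i$, and the condition for $e_i>0$ in (2.1) gives

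$$|(S^2v)_i|=\frac{x_ig_i}{x_i+g_i}\le\min\{x_i,g_i\}\le\max\{x_i,g_i\}^s\le(L\delta)^s.$$

Since $s\le2$, we have shown that $\|S^2v\|=O(\delta^s)$ and $\|v\|\le L\delta$. The other two bounds follow from $\|Sv\|^2\le\|v\|\,\|S^2v\|$ and from $S^2g=S^2v-S^2Mz$ together with (2.4). □

We can now prove the main result. The convergence statement and part ii) form Theorem 3.1 of [2]; the exact method is the case $\eta_k=0$. Part i) comes at no extra cost.

**THEOREM 3.1.** *Let $A$ have full column rank, let $s\in(1,2]$, and let $\{x_k\}$ be an infinite sequence generated by the Algorithm from an arbitrary $x_0>0$. Then $\delta_k=\|x_k-x^*\|\to0$, whether or not $x^*$ is degenerate. Moreover:*

*i) if $\eta_k\to0$, then $x_{k+1}=x_k+\hat p_k$ for all sufficiently large $k$, and*

$$\delta_{k+1}=O(\eta_k\delta_k+\delta_k^s);$$

*ii) if $\eta_k\le\Lambda\|W_kD_kg_k\|^{s-1}$ for some $\Lambda>0$ and all sufficiently large $k$, then $\delta_{k+1}=O(\delta_k^s)$, that is, $\{x_k\}$ converges to $x^*$ with q-order $s$.*

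*Proof.* Theorem 2.1 gives $\delta_k\to0$. Under the hypothesis of ii), (3.1) yields $\eta_k=O(\delta_k^{s-1})\to0$, so ii) follows from i).

To prove i), we drop the index $k$ and take all limits as $k\to\infty$. Let $\rho=Mp+g$. By (2.2) and (3.1), $\|S\rho\|=O(\eta\delta)$. Also, since $x+z=x^*\ge0$,

$$u-z=P(x+p)-P(x+z). \tag{3.3}$$

*The step $\hat p$ has the stated error.* We have $M(p-z)=\rho-v$. Using (3.3), (2.4), $\|S\|\le1$ and (3.1),

$$\|u-z\|\le\|p-z\|\le C\big(\|S\rho\|+\|S^2v\|\big)=O(\eta\delta+\delta^s).$$

In particular $\|u\|=O(\delta)$. By (2.3), $0\le1-\alpha\le\|u\|$. Hence $\alpha\to1$ and

$$\|x+\hat p-x^*\|=\|\alpha u-z\|\le\|u-z\|+\|u\|^2=O(\eta\delta+\delta^s). \tag{3.4}$$

*The step $\hat p$ is eventually accepted.* We have $M(p-p^N)=\rho$ and $M(z-p^N)=v$. Since $\eta\to0$ and $s>1$, (2.5) and (3.1) give

$$\|p-p^N\|_M\le C\|S\rho\|=o(\delta),\qquad \|z-p^N\|_M\le C\|Sv\|=o(\delta).$$

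By (3.3) and (2.6), it follows that $\|u-z\|_M\le C\|p-z\|_M=o(\delta)$. Therefore

$$\|u-p^N\|_M=o(\delta),\qquad\text{while}\qquad \|p^N\|_M\ge\|z\|_M-o(\delta)\ge\sqrt\lambda\,\delta-o(\delta).$$

From (2.7) we conclude that

$$\frac{\psi(u)}{\psi(p^N)}=1-\frac{\|u-p^N\|_M^2}{\|p^N\|_M^2}\longrightarrow1.$$

As $\alpha\to1$, $\beta<1$ and $\psi(p^N)<0$, we have $\alpha\psi(u)\le\beta\psi(p^N)$ for all large $k$. The model $\psi$ is convex, vanishes at $0$, and is minimized by $p^N$. Thus, for such $k$,

$$\psi(\hat p)\le\alpha\,\psi(u)\le\beta\,\psi(p^N)\le\beta\,\psi(p^C).$$

Step 4 then sets $t_k=0$, so $x_{k+1}=x_k+\hat p_k$, and (3.4) completes the proof. □
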